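\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Approximation thresholds for partitioning a set with associated subsets into a fixed number of parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation thresholds for partitioning with associated subsets}
\institute{}
\maketitle

\begin{abstract}
The paper presents matching inapproximability results and performance guarantees for minimum-weight partitioning of a set with associated subsets. For every fixed number $m\ge2$ of parts, any partition is an $m$-approximation, and every smaller constant ratio is shown to be NP-hard, even for unit weights. If the associated subsets have at most $d$ elements, with $d$ fixed, and an additive constant multiple of the largest weight is allowed, then, unless $P=NP$, the infimum of the achievable ratios is $m\kappa(m,d)$, where $\kappa(m,d)$ is an extremal parameter of $d$-wise intersecting families.
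\end{abstract}

\section{Introduction}

Let $N$ and $M$ be disjoint finite sets whose elements have positive integer weights $p_i$. Every $i\in N$ has an associated subset $M(i)\subseteq M$, and these subsets cover $M$. Given $m<|N|$, the task is to split $N$ into non-empty parts $N^1,\dots,N^m$ so as to minimise
\[
 f(N^1,\dots,N^m)=\max_{1\le e\le m}\Big(\sum_{i\in N^e}p_i+\sum_{j\in\cup_{i\in N^e}M(i)}p_j\Big).
\]
This is the problem MWPSAS of Zinder, Lin and Berli\'nska \cite{ZLB}. It models jobs that share set-up operations, as in software testing, and is equivalent to $P|bipartite,dup,c_{ij}=\infty|C_{\max}$. Write $f^*$ for the optimum, $W$ for the total weight of $N\cup M$, and $p_{\max}$ for the largest weight. Every partition satisfies $W/m\le f\le W$, and so is an $m$-approximation.

It is proved in \cite{ZLB} that exact optimisation is strongly NP-hard for $m=2$ and unit weights. That paper also bounds $f-f^*$ for a family of algorithms, in terms of an initial partition supplied to the algorithm. MWPSAS is a case of submodular load balancing \cite{SF}, and without the weights on $N$ it is min-max hypergraph partitioning \cite{AIV}. If in addition $m=2$ and $|M(i)|=2$, it is Bi-Covering, for which the ratio $2-\varepsilon$ is excluded under a strengthened form of the Unique Games Conjecture \cite{BK,BGH}. A similar gap for bicliques follows from the Small Set Expansion Hypothesis \cite{Man}. For subsets of size $d$, each part can be limited to $O(|M|/m^{1/d})$ elements of a large set $M$; see \cite{MNE}, which also reviews constructions from projective planes.

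A family of subsets of $\{1,\dots,m\}$ is \emph{$d$-wise intersecting} if any $d$ members, not necessarily distinct, have a common element. Define
\[
 \kappa(m,d)=\min\ \max_{1\le e\le m}\Pr[e\in S],
\]
where the minimum is over all random sets $S$ supported on such a family. This is the reciprocal of the largest fractional matching number of these families, a classical parameter \cite{Fur}. For every fixed $m\ge2$, this paper contributes the following results:
\begin{itemize}
\item[(a)] the NP-hardness of approximating MWPSAS within $m-\varepsilon$, for every $\varepsilon>0$, even for unit weights;
\item[(b)] for fixed $d$ and $|M(i)|\le d$, a polynomial-time algorithm with
\[
 f\le\kappa(m,d)W+(d+\sqrt{md})(W^2p_{\max})^{1/3};
\]
\item[(c)] the NP-hardness, for the same instances, of achieving $f<(\kappa(m,d)-\varepsilon)W$ when $f^*\le(1/m+\varepsilon)W$ and $p_{\max}\le\varepsilon W$, for $d\ge2$ and every small $\varepsilon>0$.
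\end{itemize}
Result (a) strengthens the complexity theorem of \cite{ZLB} to the best possible ratio. Results (b) and (c) determine the leading term of the best guarantee on $f-f^*$ in terms of $W$. All reductions are deterministic and polynomial, so the only assumption needed is $P\ne NP$.

\section{Computational complexity}

A problem with two cases, (Y) and (N), is called NP-hard if a polynomial-time transformation maps satisfiable formulas to (Y) and unsatisfiable formulas to (N). The \emph{density} of a subset is its probability under the uniform distribution.

\begin{theorem}\label{main}
Fix integers $m'\ge m\ge2$ and $d\ge1$, and $\varepsilon>0$. The following problem is NP-hard for instances with polynomially bounded weights, $p_{\max}\le\varepsilon W$, and $|M(i)|\le d$ for all $i$:
\begin{itemize}
\item[(Y)] some partition into $m$ parts has $f\le(1/m+\varepsilon)W$;
\item[(N)] every partition into $m'$ parts has $f\ge(\kappa(m',d)-\varepsilon)W$.
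\end{itemize}
Without the bound on $|M(i)|$, this holds for unit weights with $1$ in place of $\kappa(m',d)$.
\end{theorem}

The proof has two stages. The first (Theorem \ref{quasi}) gives a quasi-random gap of the kind introduced by Khot \cite{Khot}. The reductions in \cite{Khot,HS} take superpolynomial time, so a different one is given here. Its starting point is Mao's idea \cite{Mao} of obtaining, from maximal minors and algebraic curves, many functions that are affine in prescribed directions. The second stage (Theorem \ref{graph}) amplifies this small gap to the optimal one. The reduction starts from the following problem.

\medskip\noindent
RANK($\rho$)\quad Given a basis of a space $\mathcal M$ of square matrices over $\F_2$, distinguish (Y) $\mathcal M$ contains a matrix of rank one, from (N) all non-zero matrices in $\mathcal M$ have rank greater than $\rho$.
\medskip

The next lemma and its method are due to Guruswami, Ren and Tang \cite{GRT}.

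\begin{lemma}\label{rank}
RANK($\rho$) is NP-hard for every fixed $\rho\ge1$.
\end{lemma}
\begin{proof}
Consider a system of quadratic equations $g=0$ over $\F_2$. Let $P_j$ be the space of Boolean functions of degree at most $j$. Let $\mathcal M$ consist of the bilinear forms $L(ab)$ on $P_{3\rho}$, where $L$ is a linear functional on $P_{6\rho}$ vanishing on every $gP_{6\rho-2}$. Evaluation at a solution gives rank one.

Suppose that $L\ne0$ gives rank at most $\rho$, and take a minimal monomial $x_S$ with $L(x_S)\ne0$. The $\lfloor|S|/2\rfloor$-subsets of $S$ and their complements in $S$ index an identity submatrix, so $|S|\le\rho$. Thus the ranks on $P_\rho,P_{\rho+2},\dots,P_{3\rho}$ lie between $1$ and $\rho$, and those on some $P_j$ and $P_{j+2}$ coincide. The quotient of $P_{j+2}$ by its radical is then non-zero and spanned by $P_j$. Multiplication of representatives in $P_{j+1}$ by a variable is well defined on this quotient, as is seen by pairing with $P_j$. These operators commute, are idempotent, and satisfy all equations $g=0$. Their eigenvalues at a common eigenvector form a solution.
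\qed
\end{proof}

\subsection{An algebraic encoding}

Let $\F=\F_q$, where $q=2^\nu$ is a large constant and $\nu$ is even, and put $\lambda=6/(\sqrt q-1)$. The notation $o(1)$ refers to $q\to\infty$ with all other constants fixed, and is uniform in the instance. An \emph{absolute} constant depends on none of $q$, $\rho$ and the instance.

For a $2r\times r$ matrix of indeterminates, let $\mathcal H$ be the $\F$-span of its maximal minors. For $g\in\mathcal H$, let $\nabla g$ be the matrix of partial derivatives with respect to the entries. Both $g$ and $\nabla g$ will be evaluated at the following matrix $X(x)$.

\begin{lemma}\label{matrix}
For $r\ge2$, one can compute in time polynomial in $r$ an integer $n$ with $2r\le n=O_q(r)$, a list $D$ of non-zero vectors in $\F^n$, and a $2r\times r$ matrix $X(x)$ of linear forms on $\F^n$ with coefficients in $\F_2$, such that
\begin{itemize}
\item[(i)] $X(v)$ has rank at most one for $v\in D$;
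\item[(ii)] a non-zero linear form vanishes on at most a fraction $\lambda$ of $D$;
\item[(iii)] the maximal minors of $X(x)$ are linearly independent;
\item[(iv)] a $2r\times r$ matrix $J$ of polynomials of degree at most $r-1$ makes $X^TJ$ a polynomial multiple of $I$ if and only if $J=\nabla g$ for some $g\in\mathcal H$, and then $X^TJ=gI$.
\end{itemize}
\end{lemma}
\begin{proof}
The $i$th curve of the Garcia--Stichtenoth tower \cite{GS} is absolutely irreducible and defined over $\F_2$. It has genus less than $\gamma=q^{i/2}$, an $\F_2$-rational point $P_\infty$, and at least $(\sqrt q-1)\gamma$ further $\F$-rational points. The evaluations of the Riemann--Roch spaces $L(aP_\infty)$ at these points are computable in polynomial time \cite{Shum}. Taking Frobenius-invariant vectors gives bases defined over $\F_2$.

Take the least $i$ with $\gamma\ge r$. By Riemann's inequality there are independent functions $a_1,\dots,a_{2r}\in L(3\gamma P_\infty)$ defined over $\F_2$. Identify $\F^n$ with the dual of $L(6\gamma P_\infty)$, using a basis defined over $\F_2$. Put $X(x)_{ij}=x(a_ia_j)$, and let $D$ consist of the evaluation functionals. Then (i) is immediate, and (ii) holds because a non-zero function in $L(6\gamma P_\infty)$ has at most $6\gamma$ zeros.

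For the rest, extend scalars to the algebraic closure. For generic points $P_1,\dots,P_{2r}$ of the curve, all square submatrices of $A=(a_i(P_j))$ are non-singular. On the subspace $x=\sum_js_j\,\mathrm{ev}_{P_j}$,
\[
 X=A\,\mathrm{diag}(s)\,B,
\]
where $B$ consists of the first $r$ columns of $A^T$. The maximal minors of $\mathrm{diag}(s)B$ are non-zero multiples of distinct monomials. This gives (iii).

Delete the same column from $X$ and $B$ to obtain $X'$ and $B'$. Consider polynomial vectors $w$ with $X'^Tw=0$, first on the subspace. The coefficient vector of any monomial in $\mathrm{diag}(s)A^Tw$ lies in $\ker B'^T$ and is supported on the variables of this monomial. It is therefore zero if there are fewer than $r$ variables, and lies in a one-dimensional space if there are $r$. So, on the subspace, no non-zero solution has degree below $r-1$, and the solutions of degree at most $r-1$ have dimension at most $\binom{2r}r$.

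The same dimension bound holds on the whole space, because restriction is injective on these solutions. Indeed, expand a non-zero solution that vanishes on the subspace in complementary coordinates. The coefficient of a monomial of least degree would be a non-zero solution on the subspace of degree below $r-1$.

Laplace expansion gives $X^T\nabla g=gI$. Hence, by (iii), the $j$th columns of the matrices $\nabla g$ fill the space of solutions for deleted column $j$. If $J$ is as in (iv), its $j$th column is thus that of some $\nabla g_j$. The $g_j$ are the diagonal entries of $X^TJ$, so they coincide.
\qed
\end{proof}

By (i), every minor of $X(x+tv)$, $v\in D$, is affine in $t$.

Consider an instance of RANK($\rho$). Choose $r\ge2$, logarithmic in the input size, with $2^r\ge\dim\mathcal M$ and with $\binom{2r}r$ at least the order of the matrices plus $(\rho+1)2^r$. Append diagonal blocks that are independent multiples of $I_{\rho+1}$, and then zero rows and columns. This preserves both cases, and makes $\mathcal M$ a space of matrices of order $\binom{2r}r$ with a basis $A_\sigma$, $\sigma\in\{0,1\}^r$. Let $\phi(x)$ be the vector of maximal minors of $X(x)$. For $z\in\F^{2^r}$ and $\zeta=(\zeta_1,\zeta_2)\in\F^n\times\F^n$, put
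\[
 A(z)=\sum_\sigma z_\sigma A_\sigma,\qquad R_z(\zeta)=\phi(\zeta_1)^TA(z)\phi(\zeta_2).
\]
The next lemma describes the functions $R_z$ by local linear equations. It is essential that $z$ determines all auxiliary unknowns.

\begin{lemma}\label{system}
The following can be constructed in polynomial time:
\begin{itemize}
\item an $\F$-space $\Omega$ of dimension $O_q(r)$, which is a product of an absolutely bounded number of blocks, two of them being $\zeta_1$ and $\zeta_2$;
\item for each block, a random direction, which is either a uniform vector or a uniform non-zero multiple of a uniform member of $D$;
\item an $\F$-space $\mathcal L$ of dimension $O_q(r)$ with a distinguished coordinate $R$;
\item homogeneous linear equations for tables $T:\Omega\to\mathcal L$, namely point equations on $T(y)$ and, for each direction $v$ of a single block, shift equations on $(T(y),T(y+v))$ whose coefficients do not depend on $y$.
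\end{itemize}
There are tables $T_z$, linear in $z$, with the following properties.
\begin{itemize}
\item[(i)] $T_z$ satisfies all equations, and its coordinate $R$ is $R_z(\zeta)$.
\item[(ii)] Suppose that $T$ satisfies all point equations and that, in every block, at least $90\%$ of the directions have their shift equations satisfied at all $y$. Then $T=T_z$ for some $z$.
\item[(iii)] Choose a direction $v_b$ in each block $b$. At $y+\sum_bt_bv_b$, the entries of $T_z$ and the coefficients of the point equations have degree at most $\ell$ in $(t_b)$, where $\ell$ is an absolute constant. This remains true if the direction of $\zeta_2$ is replaced by a Frobenius conjugate.
\end{itemize}
\end{lemma}
\begin{proof}
There are three steps. The first and third are forms of the sum-check technique \cite{LFKN}.

\emph{Step 1: polynomial unknowns.} Name the rows of $X$ by the pairs $i0,i1$, $1\le i\le r$, and let $\phi_\sigma$ be the minor on the rows $i\sigma_i$. Let $E_{a,b}\,g=(X(\nabla g)^T)_{ab}$. This operator replaces row $b$ by row $a$ in each minor containing row $b$, and annihilates the other minors.

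Fix $\zeta$ and let $\xi=(x,\tilde x)\in\F^n\times\F^n$. The unknowns are polynomials in $\xi$: a $2r\times r$ matrix $J$ of degree at most $r-1$, arrays $J_0,\dots,J_r$ of format $(2r\times r)\times(2r\times r)$ and degree at most $2r-2$, and a constant $R$. Impose the condition of Lemma \ref{matrix}(iv) with $X(x)$ on $J$ and on the first pair of indices of each $J_i$. Impose it with $X(\tilde x)$ on the second pair.

Each bihomogeneous component satisfies these conditions separately. If it is non-zero, it has degree at least $r-1$ in $x$ and, in the case of $J_i$, also in $\tilde x$. So the conditions say exactly that $J=\nabla g$ and $J_i=(\nabla\otimes\nabla)g_i$, with $g\in\mathcal H$ and $g_i\in\mathcal H\otimes\mathcal H$. Add the following equations for $1\le i\le r$, all of which are linear in the unknowns:
\begin{align*}
 g&=(E_{i0,i0}+E_{i1,i1})g, &
 g_0&=g(x)\sum_\sigma\big(\phi(\zeta_1)^TA_\sigma\phi(\zeta_2)\big)\phi_\sigma(\tilde x),\\
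 g_i&=\sum_{b=0}^1(E_{i0,ib}\otimes E_{i0,ib})g_{i-1}, &
 g_r&=R\,\phi_{0\dots0}(x)\phi_{0\dots0}(\tilde x).
\end{align*}
The first says that $g=\sum z_\sigma\phi_\sigma$ for some $z$. The others determine all $g_i$ and give $R=R_z(\zeta)$.

Write the system as $B(\xi,\zeta)Y=0$, with $\deg Y_l\le d_l$. Its solutions $Y_{z,\zeta}$ correspond to the vectors $z$, and each entry $Y_l$ of a solution is homogeneous of degree $d_l$. The entries of $B$ and $Y_{z,\zeta}$ are linear combinations of products of at most one minor from each of $X(x)$, $X(\tilde x)$, $X(\zeta_1)$, $X(\zeta_2)$.

\emph{Step 2: removing the degree bounds.} Introduce $\eta\in\F^n\times\F^n$, so that $a=(\xi,\eta,\zeta)$ has six \emph{outer} blocks. Let $\tau$ be an indeterminate. The new unknown $G(a)$ is a vector whose $l$th entry is a polynomial in $\tau$ of degree at most $d_l$. The equations are
\begin{equation}\label{pde}
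 B(\xi+\tau\eta,\zeta)G=0,\qquad \partial_\eta G=\tau\,\partial_\xi G,\qquad \partial_\zeta(\text{part $J$ of }G)=0.
\end{equation}
They hold for $G_z=Y_{z,\zeta}(\xi+\tau\eta)$.

Conversely, choose a basis from $D$ in each block, the same in corresponding blocks of $\xi$ and $\eta$. Suppose that $G$ is multilinear in these coordinates and satisfies (\ref{pde}) at every point. The second equation gives $G(\xi,\eta,\zeta)=G(\xi+\tau\eta,0,\zeta)$. For fixed $\zeta$, write $G(\xi,0,\zeta)=\sum_j\tau^jY^{(j)}(\xi)$. The bound on the degree in $\tau$ at $\xi=0$ gives $\deg Y^{(j)}_l\le d_l-j$. The first equation at $\eta=0$ gives $BY^{(j)}=0$, which is a polynomial identity because its individual degrees are at most two. By Step 1, $Y^{(j)}=0$ for $j\ge1$, and $Y^{(0)}=Y_{z,\zeta}$. By the third equation, $z$ does not depend on $\zeta$. Thus $G=G_z$.

\emph{Step 3: shortening the values.} Regard $G$ as the vector of its coefficients in $\tau$. Add, as the first equation, that its entry $R$ equals a separate unknown $R$. The system becomes
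\[
 \sum_{s=0}^{6n}B_s(a)\,\partial_sG=R\,e_1,
\]
where $\partial_0G=G$. Pad the numbers of equations and of entries to $n_1^c$, where $n_1=\lceil\sqrt n\rceil$ and $c$ is an absolute constant. Add \emph{inner} blocks $u_j,u'_j,w_j\in\F^{n_1}$, $1\le j\le c$, and write $u^\otimes=u_1\otimes\dots\otimes u_c$. This defines $\Omega$. Outer directions are multiples of members of $D$, and inner directions are uniform.

A value of $T$ consists of scalars $R,b_0,\dots,b_{6n}$, vectors $\beta_1,\dots,\beta_c\in\F^{n_1}$, and $n_1\times n_1$ matrices $H_1,\dots,H_c$. The point equations are
\begin{align*}
 b_0&=\beta_j^Tu_j\quad(1\le j\le c), &
 u_1'^TH_1u_1&=\sum_s\big((w^\otimes)^TB_s(a)u'^\otimes\big)b_s,\\
 u_j'^TH_ju_j&=\operatorname{tr}H_{j-1}\quad(2\le j\le c), &
 \operatorname{tr}H_c&=R\,(w^\otimes)^Te_1 .
\end{align*}
For an outer direction $v$, the shift equation is $b_0(y+v)=b_0(y)+\sum_{s\ge1}v_sb_s(y)$. The inner shift equations say that $R$ is unchanged by every inner shift, $b_0$ by shifts of $u'$ and $w$, $\beta_j$ by shifts of $u_j$, and $H_j$ by shifts of $u_j$ and $u'_j$.

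Define $T_z$ by $R=R_z$ and $b_s=(\partial_sG_z)^Tu^\otimes$, taking for $\beta_j$ and $H_j$ the coefficients of the linear and bilinear forms prescribed above. Successive traces give
\begin{equation}\label{trace}
 \operatorname{tr}H_c=(w^\otimes)^T\sum_sB_s\,\partial_sG
\end{equation}
with $G=G_z$. Now (i) and (iii) follow, because minors and their derivatives are affine along every $v$ for which $X(v)$ has rank at most one. This includes the conjugates of members of $D$, since $X$ is defined over $\F_2$.

For (ii), the satisfied inner directions generate their blocks, so all the stated independences hold. Hence $b_0=G(a)^Tu^\otimes$ for some function $G$. In each outer block, at least $70\%$ of the $v\in D$ have more than two thirds of their non-zero multiples satisfied. On a line with such a direction, each point supplies an affine function that agrees with $b_0$ at this point and at more than two thirds of the line. These functions coincide, so $b_0$ is affine on the line with slope $\sum_{s\ge1}v_sb_s$.

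By Lemma \ref{matrix}(ii), such directions contain bases as required in Step 2. So $G$ is multilinear in these coordinates, and $b_s=(\partial_sG)^Tu^\otimes$. The equations now determine all $\beta_j$ and $H_j$ and give (\ref{trace}). Therefore (\ref{pde}) holds, and $T=T_z$ by Step 2.
\qed
\end{proof}

Let $\mathcal D$ be the distribution that chooses independent directions in all blocks. It is invariant under non-zero scalars, and a non-zero linear form vanishes with probability $\pi\le\lambda$. The corresponding eigenvalue of the walk $y\mapsto y+v$ is $\pi-(1-\pi)/(q-1)$. Thus, for uniform $y$, $v\sim\mathcal D$, a set $Z$ of density $\mu$, and a real function $g$,
\begin{equation}\label{mix}
 \Pr[y\in Z,\ y+v\in Z]\le\mu^2+\lambda\mu,\qquad
 \operatorname{Var}_{y,v}\big(\E_{s\in\F}\,g(y+sv)\big)\le2\lambda\operatorname{Var}g.
\end{equation}
The same holds for any power $\Omega^t$ with $\mathcal D^t$.

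Suppose that a non-zero function has degree at most $2\ell$ on all lines whose directions lie in a set of probability $\theta$. Applying (\ref{mix}) to its support shows that the support has density at least
\begin{equation}\label{dist}
 \theta\big(1-2\ell/(q-1)\big)-\lambda=\theta-o(1).
\end{equation}
In particular, a non-trivial combination of maximal minors of $X$ is non-zero with probability $1-o(1)$. It is a non-zero function because it is a non-zero multilinear polynomial in a basis from $D$.

Put $h=\ell+2$. A \emph{shape} consists of $v\sim\mathcal D$ and uniformly chosen distinct $t_1,\dots,t_h\in\F$. A \emph{probe} consists of a shape and a uniform $y$, and has the points $y+t_iv$. A table passes the probe if its values at these points fit a polynomial in $t$ of degree at most $\ell$. The \emph{basic test} checks, with equal probabilities, a probe, the point equations at a uniform $y$, or the shift equations at a uniform $y$ for a random block and direction. The following proof uses local minimality, as in \cite{DELLM}.

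\begin{lemma}\label{test}
Let $q$ be large and $\delta$ be below a small absolute constant. If $T$ fails the basic test with probability at most $\delta$, then $T$ differs from some $T_z$ on a set of density $O(\delta)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
For a table $T'$ and a set $Z$ of discarded shapes, call a probe \emph{bad} if its shape is not in $Z$ and $T'$ fails it. Let $\epsilon$ be the probability of a bad probe. Choose $T'$ and $Z$ to minimise
\[
 \epsilon+\Pr[Z]/(32h)+\Pr[T\ne T']/4 .
\]
The minimum is at most $3\delta$. Minimality has two consequences. First, at most a fraction $1/(32h)$ of the probes of any one shape are bad.

Second, a probe through $y$ predicts a value at $y$ by interpolation from its other points. Among the probes through $y$, let $P(\alpha)$ be the probability of an undiscarded shape and prediction $\alpha$. Changing $T'(y)$ to $\alpha\ne T'(y)$ is no improvement, so $P(\alpha)\le P(T'(y))+1/(4h)$, and hence $P(\alpha)\le5/8$. Since $\Pr[Z]\le1/8$, a probe through $y$ is undiscarded and predicts a value other than $\alpha$ with probability at least $1/4$.

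Let $b(y)$ be the probability that a probe through $y$ is bad. For a bad probe $\Pi$ with points $y_1,\dots,y_h$, let $s(\Pi)$ be the probability that its translate by $v\sim\mathcal D$ is bad. Take an undiscarded probe through $y_1$ whose prediction differs from that of $\Pi$. Interpolations in two directions commute. So the grid spanned by the two probes contains a bad probe other than these two, and
\[
 1/4\le h\,s(\Pi)+\sum_{i\ne1}b(y_i).
\]
The same holds with any point in place of $y_1$. Hence either $s(\Pi)\ge1/(8h)$, or two points of $\Pi$ lie in the set $\{b\ge1/(8h)\}$, whose density is at most $8h\epsilon$. Apply (\ref{mix}) to each shape in the first case, and to this set in the second:
\[
 \epsilon\le8h\Big(\frac1{32h}+\lambda\Big)\epsilon+8h^3\epsilon\,(8h\epsilon+\lambda).
\]
For small $\delta$ and $\lambda$, this forces $\epsilon=0$.

For all but $O(\delta)$ of the directions, at most a fraction $1/(2h)$ of the shapes are discarded. On a line with such a direction, averaging gives a polynomial of degree at most $\ell$ that differs from $T'$ at no more than $(q-1)/(2h)$ points. Every point of the line lies in an undiscarded probe whose other points avoid these exceptions. So $T'$ equals the polynomial on the whole line.

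Each point read by the test is uniform, so $T'$ fails with probability $O(\delta)$. Consider the residual of the point equations, or of the shift equations for one direction. It has degree at most $2\ell$ on the lines just considered. By (\ref{dist}), it vanishes everywhere or is non-zero on half of $\Omega$. Thus Lemma \ref{system}(ii) applies to $T'$.
\qed
\end{proof}

\subsection{A quasi-random gap}

In a two-prover \emph{projection game}, the questions and the first answer leave at most one acceptable second answer. If such a game has value at most $1-\delta$, then its $t$-fold parallel repetition has value at most $\exp(-c_0\delta^2t)$, where $c_0>0$ is absolute \cite{Rao,DS}. The next proof combines this with Fourier decoding in the manner of \cite{Has}.

\begin{theorem}\label{quasi}
There is an absolute constant $k$ such that the following problem is NP-hard for every $\epsilon>0$. The input is a finite set $U$ and a list of $k$-tuples of its elements, from which $(u_1,\dots,u_k)$ is drawn uniformly. The cases are:
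\begin{itemize}
\item[(Y)] some $U_0\subseteq U$ of density at most $1/2$ contains all of $u_1,\dots,u_k$ with probability at least $\frac43\,2^{-k}$;
\item[(N)] $\E\prod_iF_i(u_i)\le\prod_i\E_UF_i+\epsilon$ for all $F_1,\dots,F_k:U\to[0,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
Reduce from RANK($\rho$), where $2^{-\rho}\le\epsilon/3$.

\emph{Labels and types.} A \emph{label} is an element of $\mathcal L^\nu$. Its coordinates $R_0,\dots,R_{\nu-1}$ define an element of $\F\otimes_{\F_2}\F$, that is, a binary $\nu\times\nu$ matrix, through the isomorphism $\alpha\otimes\beta\mapsto(\alpha\beta^{2^j})_j$. The \emph{rank} of the label is the rank of this matrix. Since the Moore matrix of a basis is invertible, it is also the rank over $\F$ of
\begin{equation}\label{moore}
 \big(R_{j-i}^{\,2^i}\big)_{i,j\in\mathbb Z/\nu}.
\end{equation}
The \emph{type} of a label is \emph{zero} if the label is $0$, \emph{high} if its rank exceeds $\rho$, and \emph{low} otherwise.

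Let $\mathrm{Fr}_j:\Omega\to\Omega$ raise the coordinates of $\zeta_2$ to the power $2^j$, and put $S_z(y)=(T_z(\mathrm{Fr}_jy))_{0\le j<\nu}$. Since $\phi$ is defined over $\F_2$, the matrix of $S_z(y)$ is
\begin{equation}\label{tensor}
 \sum_b\big(\phi(\zeta_1)^TA(z)\big)_b\otimes\phi(\zeta_2)_b .
\end{equation}
If $A(z)$ is a binary matrix of rank one, then (\ref{tensor}) has rank at most one, and is non-zero with probability $1-o(1)$.

In case (N), $S_z(y)$ is high with probability $1-o(1)$ for every $z\ne0$. Indeed, some $\F_2$-linear functional, applied entrywise, maps $A(z)$ to a non-zero member of $\mathcal M$. So $A(z)$ has $\rho+1$ columns independent over $\F_2$. By (\ref{dist}) and a union bound, the corresponding left factors in (\ref{tensor}) are independent with probability $1-o(1)$. Fix such a $\zeta_1$ and rewrite (\ref{tensor}) in a basis of the span of the left factors. The right factors become independent binary combinations of minors. Any fixed $\rho+1$ of them have independent values with probability $1-o(1)$.

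The \emph{extended test} applies to a labelling $S=(S^0,\dots,S^{\nu-1})$. With equal probabilities it runs the basic test on $S^0$, or checks $S^j(y)=S^0(\mathrm{Fr}_jy)$ for uniform $j$ and $y$. Pad it with uniform points so that it has $h$ slots, and require equal labels in slots holding equal points. Its conditions are linear, and every $S_z$ satisfies them. By Lemma \ref{test}, a labelling that fails with probability below $\nu^{-2}$ agrees with some $S_z$ outside a set of density $O(1/\nu)$. Consequently, in case (N), every labelling by low labels fails with probability at least $\nu^{-2}$.

\emph{Labels along lines.} Let $\mathcal C$ be the space of maps $Q:\F\to\mathcal L^\nu$ whose $j$th component is a polynomial of degree at most $\ell$ in $s$ and $s^{2^j}$. This space is invariant under translations of $s$. By Lemma \ref{system}(iii), it contains $s\mapsto S_z(y+sv)$ for every $v$ in the support of $\mathcal D$.

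A non-zero function given by a polynomial of bounded degree in at most $b$ of the powers $s^{2^j}$ has $O(q^{1-1/b})$ zeros. To see this, substitute a Frobenius power of $s$ so that the largest cyclic gap between the indices $j$ comes last. This fact has two consequences.
\begin{itemize}
\item Let $K=(\ell+1)^2$. With probability $1-O(\nu/\sqrt q)$, the values at $K$ independent uniform points determine every $Q\in\mathcal C$. Indeed, each of the $\nu$ spaces of scalar functions has dimension at most $K$, and each new point reduces a non-zero kernel except with probability $O(1/\sqrt q)$.
\item Every $Q\in\mathcal C$ has a \emph{generic type}, taken at all but a fraction $O(q^{-1/(2\rho+2)})$ of the points. Apply the fact to the entries of $Q$ and to the minors of order $\rho+1$ of (\ref{moore}). The generic type is zero only for $Q=0$.
\end{itemize}

\emph{Construction.} Let $t$ be a prime between $\nu^5$ and $2\nu^5$. The set $U$ consists of the pairs $(\mathbf y,\chi)$, where $\mathbf y\in\Omega^t$ and $\chi$ is an $\F_2$-linear functional on $t$-tuples of labels. Put $k=6hK$, and draw a tuple as follows.
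\begin{enumerate}
\item Draw $t$ independent extended tests, and two independent random orderings of the slots of each. The first orderings give $\mathbf y_1,\dots,\mathbf y_h\in\Omega^t$, and the second give $\mathbf y_{h+1},\dots,\mathbf y_{2h}$. Each $\mathbf y_i$ is uniform. Let $\mathcal K$ be the linear space of assignments of labels to these tuples in which both copies of every slot agree and all $t$ tests pass.
\item For $i\le2h$, draw $\mathbf v_i\sim\mathcal D^t$ and independent uniform $s_{i1},\dots,s_{i,3K}\in\F$. Put $\mathbf y_{ij}=\mathbf y_i+s_{ij}\mathbf v_i$.
\item Draw $(\chi_{ij})$ uniformly from the annihilator of
\[
 \mathcal W=\big\{(Q_i(s_{ij}))_{ij}:\ Q_i\in\mathcal C^t,\ (Q_i(0))_i\in\mathcal K\big\}.
\]
\item Draw uniform $l\le t$ and $a,b\in\F_2^\nu$. Add to $\chi_{1,3K}$ the functional that evaluates the binary matrix of the $l$th label at $(a,b)$.
\item Apply an independent uniform cyclic rotation of the $t$ coordinates to each pair $(\mathbf y_{ij},\chi_{ij})$, and output these $k$ pairs.
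\end{enumerate}
For fixed $q$ there are $2^{O(r)}$ outcomes, and their probabilities have a common denominator $2^{O(r)}$. So the distribution is represented by a list computable in polynomial time.

Given $F_{ij}:U\to[0,1]$, replace each by its average over rotations, which accounts for step 5. Expand in $\chi$ as $F_{ij}=\sum_\alpha\widehat F_{ij}(\mathbf y,\alpha)(-1)^{\chi(\alpha)}$. Conditionally on steps 1 and 2, the expectation of their product is
\begin{equation}\label{fourier}
 \sum_{\alpha\in\mathcal W}\omega(\alpha_{1,3K})\prod_{i,j}\widehat F_{ij}(\mathbf y_{ij},\alpha_{ij}),
\end{equation}
where $\omega$ is the average of $2^{-\mathrm{rank}}$ over the $t$ labels. This quantity lies in $[0,1]$, so events of probability $o(1)$ may be discarded.

\emph{Case (N).} For each $i$, split the points $s_{ij}$ into three consecutive groups of $K$. It may be assumed that each group determines $Q_i$. Then (\ref{fourier}) is a sum over $(Q_i)$. Cauchy--Schwarz and Parseval, applied to any two groups, give
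\[
 \sum_{Q\in\mathcal C^t}\prod_j|\widehat F_{ij}(\mathbf y_{ij},Q(s_{ij}))|\le1 .
\]
Let $\epsilon'=\epsilon/(3k)$. The part of this sum in which a specified factor is below $\epsilon'$ is at most $\epsilon'$, by using the two groups that avoid this factor.

Let $\Lambda(\mathbf y)$ consist of $0$ and all $\alpha$ with $|\widehat F_{ij}(\mathbf y,\alpha)|\ge\epsilon'$ for some $i,j$. These lists commute with rotations and have size at most $L=1+k/\epsilon'^2$. With error at most $\epsilon/3$, keep only the terms with all $\alpha_{ij}\in\Lambda(\mathbf y_{ij})$.

Call $Q\in\mathcal C^t$ a \emph{candidate} for $i$ if the first group is determining and $Q(s_{ij})\in\Lambda(\mathbf y_{ij})$ for all $j\le K$. There are at most $L^K$ candidates, and they do not depend on $s_{i,3K}$. So, with probability $1-o(1)$, all of them have their generic types in all $t$ coordinates at $s_{i,3K}$. The same holds at $0$. Indeed, replacing $(\mathbf y_i,s_{ij})$ by $(\mathbf y_i+s\mathbf v_i,s_{ij}-s)$, for uniform $s$, preserves the distribution for this $i$ and translates the candidates by $s$.

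For a vector $\theta$ of $t$ types, let $Z_\theta$ be the set of $\mathbf y$ whose list contains a tuple with these types. The densities of the $Z_\theta$ sum to at most $L$. A non-constant $\theta$ has $t$ distinct rotations, so $Z_\theta$ has density at most $L/t$. Sum the variance bound (\ref{mix}) over $\theta$. The largest density of such a $Z_\theta$ on a random line then has expectation at most
\[
 L/t+\sqrt{2\lambda L}=o(1).
\]
Hence, with probability $1-o(1)$, no candidate with a non-constant vector of generic types has $Q(s_{i,3K})\in\Lambda(\mathbf y_{i,3K})$.

Also with probability $1-o(1)$, each of $\mathbf y_1,\dots,\mathbf y_h$ shares a slot with each of $\mathbf y_{h+1},\dots,\mathbf y_{2h}$. In every remaining term, all coordinates of all $Q_i$ therefore have one common generic type.
\begin{itemize}
\item Type zero gives the single term $\prod\widehat F_{ij}(\mathbf y_{ij},0)$. Given the lines, its factors are independent. By (\ref{mix}), its expectation is $\prod\E_UF_{ij}+o(1)$.
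\item High terms contribute at most $2^{-\rho}$, because of the factor $\omega$.
\item Low terms contribute at most $1$. They occur only if there are candidates for which $(Q_i(0))_i$ lies in $\mathcal K$ and consists of low labels. Let $\pi$ be the probability of this event.
\end{itemize}

To bound $\pi$, consider the following projection game. The first prover receives an extended test, and the second receives the point in a random slot. Both answer with low labels, and they win if the test passes and their answers agree. The value is at most $1-1/(h\nu^2)$, so the $t$-fold repetition has value $o(1)$.

In the repeated game, the first prover can privately order the slots to obtain $\mathbf y_1,\dots,\mathbf y_h$, and the second receives $\mathbf y_{h+1}$. For each tuple, let the prover privately perform step 2, choose a random candidate $Q$, and answer $Q(0)$ if it consists of low labels. This strategy wins with probability at least $\pi L^{-(h+1)K}$. Thus $\pi=o(1)$, and (N) follows for large $q$.

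\emph{Case (Y).} Conversely, let $A(z)\in\mathcal M$ have rank one, and let $\mathbf S(\mathbf y)$ apply $S_z$ to each coordinate. Put
\[
 U_0=\{(\mathbf y,\chi):\ \mathbf S(\mathbf y)\ne0,\ \chi(\mathbf S(\mathbf y))=0\}.
\]
This set is invariant under rotations and has density at most $1/2$. With probability $1-o(1)$, all $\mathbf S(\mathbf y_{ij})$ are non-zero. The Fourier coefficients of the indicator of $U_0$ are then $1/2$ at $0$ and at $\mathbf S(\mathbf y_{ij})$, and zero elsewhere. Both $0$ and $(\mathbf S(\mathbf y_{ij}))$ lie in $\mathcal W$, and $\omega\ge1/2$ for the latter. So (\ref{fourier}) is at least $\frac32\,2^{-k}$.
\qed
\end{proof}

\subsection{Amplification of the gap}

In the next theorem every vertex is adjacent to itself. Colouring a sequence by its first member in a hidden set, as is done in case (Y), is a device from reductions based on small-set expansion \cite{RST,Man}.

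\begin{theorem}\label{graph}
For fixed $m$, $d$ and $\delta>0$, the following problem on graphs is NP-hard:
\begin{itemize}
\item[(Y)] there are disjoint vertex sets $V_1,\dots,V_m$ of equal size and total density at least $1-\delta$, with no edge between different sets;
\item[(N)] any $d$ vertex sets of density at least $\delta$ have pairwise adjacent representatives.
\end{itemize}
\end{theorem}
\begin{proof}
Assume that $1/\delta$ is an integer. Let $C$ be sufficiently large in terms of $d$ and $\delta$. Choose $t$ with $(4/3)^t\ge2C^{k+1}$, and put
\[
 \gamma=2^{-t},\qquad \beta=(4/3)^t\gamma^k .
\]
Both are at most $1/C$. Apply Theorem \ref{quasi} with $\epsilon=\beta/(2Ct)$.

A \emph{cluster} is an element of $U^t$. A \emph{point} consists of $t$ tuples from the list and a colour in $\{1,\dots,m\}$. A point has $k$ clusters, the $i$th being formed by the $i$th entries of its tuples.

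In case (Y), $\Gamma=U_0^t$ has density at most $\gamma$. The set $A$ of points with all clusters in $\Gamma$ has density at least $\beta$. In case (N), the inequality of Theorem \ref{quasi} can be applied to one coordinate at a time. Since $(C\gamma)^k+t\epsilon\le\beta/C$, this gives:
\begin{itemize}
\item[$(*)$] for any set of clusters of density at most $C\gamma$, the points with all their clusters in this set have density at most $\beta/C$.
\end{itemize}

A \emph{symbol} is a point together with a number in $\{1,\dots,3/\delta\}$. It is \emph{marked} if this number is $1$, which has probability $\pi=\delta/3$. A vertex consists of a sequence of $n=\lceil3/(\delta\beta)\rceil$ symbols and a list of $n'=\lfloor\delta/(3\gamma)\rfloor$ clusters. Two vertices are adjacent if the following holds. Whenever one has an unmarked point $x$ in some position, the other either has $x$, marked or not, in the same position, or lists a cluster of $x$. The graph has polynomial size.

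\emph{Case (N).} Let $d$ sets of density at least $\delta$ be given. Their representatives are built together, position by position. Let $a_c$ be the density of the $c$th set conditional on the entries already fixed in the $c$th representative. Put
\[
 \Phi=\prod_ca_c,\quad a=\delta^d/2,\quad \theta=\frac{\pi}{8d},\quad \psi=\frac{\theta}{4d^2},\quad \iota=\frac{a}{2dn}.
\]
Initially $\Phi\ge2a$. Each position will multiply $\Phi$ by at least $1-1/(2n)$, so $a_c\ge\Phi\ge a$ at the start of every step. Let $u_c(\sigma)$ be the factor by which $a_c$ changes if the symbol $\sigma$ is put in the current position. Then $\E u_c=1$ and $0\le u_c\le1/a$.

\emph{First alternative: $\Pr[u_c>1+\theta]\le\iota$ for every $c$.} The mean of $\min(u_c,1+\theta)$ is at least $1-1/(2dn)$. Divide by this mean to obtain a function $w_c$ with mean $1$. Since $n$ is large, $w_c\le1+2\theta$. It suffices to find symbols $\sigma_1,\dots,\sigma_d$, either all marked or all with the same point, such that $\prod_cw_c(\sigma_c)\ge1$. Such symbols respect adjacency and multiply $\Phi$ by at least $1-1/(2n)$.

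Observe that numbers $z_1,\dots,z_d\in[0,1+2\theta]$ with product below $1$ satisfy
\begin{equation}\label{elem}
 \sum_c(z_c-1)<\frac\pi4\sum_c(z_c-1)_+ .
\end{equation}
Indeed, let $P=\sum(z_c-1)_+$ and $Q=\sum(1-z_c)_+$. The product is at least $(1+P)(1-Q)$. So $Q>P/(1+P)$, and $P-Q<P^2\le2d\theta P$.

Suppose that the required symbols do not exist. Let $g_c(x)$ be the maximum of $w_c$ over symbols with point $x$, and let $z_c$ be its maximum over marked symbols. Then (\ref{elem}) applies to $(z_c)$ and to every $(g_c(x))$. Put $\Delta=\sum_c\E(g_c-z_c)_+$, and define $P$ and $Q$ from $(z_c)$ as above. For each $c$,
\[
 1=\E w_c\le\E\big[(1-\pi)g_c+\pi\min(g_c,z_c)\big]=\E g_c-\pi\E(g_c-z_c)_+ .
\]
In particular $\E g_c\ge1$, so $Q\le\Delta$. By (\ref{elem}), $P\le2Q\le2\Delta$. Summing over $c$ and using (\ref{elem}) again gives the contradiction
\[
 \pi\Delta\le\E\sum_c(g_c-1)<\frac\pi4(\Delta+P)\le\frac{3\pi}4\Delta .
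\]

\emph{Second alternative: $\Pr[u_c>1+\theta]>\iota$ for some $c$, say $c=1$.} For $c\ne1$, the set $\{u_c\ge1-\psi\}$ has density at least $\psi a\ge\iota$. Draw $\sigma_1$ uniformly from $\{u_1>1+\theta\}$, and the other $\sigma_c$ independently and uniformly from these sets. Their points $x_c$ are independent, and the probability of each value is at most $1/\iota$ times the uniform probability.

For each $c$, fix $\sigma_c$. Then, for each $c'\ne c$ in turn, put a cluster of $x_{c'}$ in a free place of the $c$th list, as follows. Suppose that at least $n'/2$ places are free and that the current $a_c$ is at least $a/2$. The centred conditional expectations of an indicator on different free places are orthogonal. So, for some free place, the factor by which $a_c$ changes has variance at most $4/(n'a)$. By Chebyshev's inequality, the clusters giving a factor below $1-\psi$ have density at most
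\[
 \frac4{n'a\psi^2}\le\frac{24\gamma}{\delta a\psi^2}\le C\gamma .
\]
This set of clusters does not depend on $x_{c'}$. By $(*)$, $x_{c'}$ has a cluster outside it, except with probability at most
\[
 \frac{\beta}{C\iota}\le\frac{8d}{\delta aC}<\frac1{d^2}.
\]
Hence some choice of symbols allows all the insertions. They ensure adjacency at the current position, keep every $a_c\ge a(1-\psi)^d\ge a/2$, and multiply $\Phi$ by at least $(1+\theta)(1-\psi)^{d^2}\ge1+\theta/2$.

Since $\Phi\le1$, the second alternative occurs at most $\log(1/a)/\log(1+\theta/2)$ times. This bound is independent of $C$, whereas $n'\ge\delta C/6$. So half of each list indeed remains free. After the last position, every $a_c$ is positive. The lists can therefore be completed to give pairwise adjacent members of the $d$ sets.

\emph{Case (Y).} Conversely, call a vertex \emph{good} if it lists no cluster of $\Gamma$, its sequence contains a point of $A$, and the first such point is unmarked. The other vertices have density at most $n'\gamma+(1-\beta)^n+\pi\le\delta$. If two good vertices are adjacent, the first point of $A$ in either one occurs in the same position in the other. So their first points of $A$ coincide. Let $V_e$ consist of the good vertices for which this point has colour $e$. These sets have equal sizes by symmetry.
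\qed
\end{proof}

\begin{proof}[of Theorem \ref{main}]
Take the graph of Theorem \ref{graph}, with $\delta$ small in terms of $\varepsilon$ and $m'$. Let $M$ be its vertex set. Let $N$ consist of all $d$-tuples of pairwise adjacent vertices, with repetitions allowed, and let $M(i)$ be the set of entries of $i$. The constant tuples cover $M$. Give weight $1$ to the elements of $N$, and weight $|N|$ to the elements of $M$. Since $|M|\ge3/\delta$, both $p_{\max}$ and the total weight of $N$ are at most $\delta W$, and $|N|>m'$.

In case (N), consider a partition into $m'$ parts. For $j\in M$, let $S_j$ be the set of indices $e$ with $j\in\cup_{i\in N^e}M(i)$. Call $S$ \emph{frequent} if $S_j=S$ for at least a fraction $\delta$ of $M$. Any $d$ frequent sets have representatives forming a tuple $i\in N$, and the index of the part containing $i$ belongs to all of them. Thus the frequent sets are $d$-wise intersecting. They account for all but a fraction $2^{m'}\delta$ of $M$, so
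\[
 f\ge\kappa(m',d)(1-2^{m'}\delta)(1-\delta)W .
\]

Conversely, in case (Y), no tuple meets two of the sets $V_e$. Put the tuples meeting $V_e$ in $N^e$, and the remaining tuples in $N^1$. All parts are non-empty, and $f\le(1/m+2\delta)W$.

For unit weights, take $d=m'$ and replace each element of $M$ by $|N|$ unit copies. An $m'$-wise intersecting family on $m'$ indices has a common element, since otherwise one could choose a member avoiding each index. Hence $\kappa(m',m')=1$.
\qed
\end{proof}

\section{Approximation algorithms}

Fix $m$ and $d$, and fix a distribution attaining $\kappa(m,d)$. It can be taken to be rational, because for each family the optimum is given by a linear program. The algorithm gives each element of $M$ a set of permitted parts from this distribution. The intersection property then leaves a permitted part for every $i\in N$. Elements of $M$ that influence too much weight are permitted everywhere.

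\medskip\noindent\textbf{Approximation Algorithm}
\begin{enumerate}
\item Put $\Delta=(Wp_{\max}^2)^{1/3}$ and $\omega_j=p_j+\sum_{i:\,j\in M(i)}p_i$ for $j\in M$. Remove all $j$ with $\omega_j>\Delta$ from $M$ and from the sets $M(i)$.
\item Add a new private element of weight $0$ to every empty $M(i)$.
\item Let $S_j$, $j\in M$, be independent sets from the fixed distribution. Assign each $i\in N$ to the least index in $\cap_{j\in M(i)}S_j$. Let $L_e$ be the weight of the elements of $N$ assigned to $e$, plus the weight of the $j$ with $e\in S_j$.
\item Fix the sets $S_j$ one at a time, each time minimising the conditional expectation of $\sum_e(L_e-\E L_e)^2$, where $\E L_e$ is the unconditional mean.
\item While some part is empty, move to it one element from a part with at least two elements.
\end{enumerate}

\begin{theorem}\label{alg}
For fixed $m$ and $d$, and instances with $|M(i)|\le d$ for all $i$, the algorithm runs in polynomial time and constructs a partition with
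\[
 f\le\kappa(m,d)W+(d+\sqrt{md})(W^2p_{\max})^{1/3}.
\]
\end{theorem}
\begin{proof}
Since $\sum_j\omega_j\le dW$, step 1 removes at most $dW/\Delta$ elements. Their total weight is at most $d(W^2p_{\max})^{1/3}$. After step 2, it is still true that $\sum_j\omega_j\le dW$, and every $\omega_j\le\Delta$ because $p_{\max}\le\Delta$.

An element $i$ is assigned to $e$ only if $e\in S_j$ for all $j$ in the non-empty set $M(i)$. So $\E L_e\le\kappa(m,d)W$. Changing $S_j$ changes $L_e$ by at most $\omega_j$. Revealing the sets one at a time and adding the variances of the martingale increments gives
\[
 \operatorname{Var}L_e\le\sum_j\omega_j^2\le dW\Delta .
\]
Therefore step 4 ends with $\sum_e(L_e-\E L_e)^2\le mdW\Delta$, and
\[
 L_e\le\kappa(m,d)W+\sqrt{md}\,(W^2p_{\max})^{1/3}.
\]
Adding the removed weight gives the stated bound. Step 5 is possible because $m<|N|$, and it does not increase $f$. Finally, the expression in step 4 expands into polynomially many terms, each depending on at most $2d$ of the sets $S_j$. Its conditional expectations are thus computable in polynomial time.
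\qed
\end{proof}

\begin{corollary}\label{cor}
Assume $P\ne NP$, fix $m\ge2$, and consider polynomial-time algorithms.
\begin{itemize}
\item[(i)] The best approximation ratio for MWPSAS is $m$, even for unit weights.
\item[(ii)] For fixed $d$ and $|M(i)|\le d$, the infimum of the $\alpha$ for which $f\le\alpha f^*+O(p_{\max})$ can be guaranteed is $m\kappa(m,d)$.
\item[(iii)] For the same instances, the infimum of the $\alpha$ for which $f-f^*\le\alpha W+O(p_{\max})$ can be guaranteed is $\kappa(m,d)-1/m$.
\end{itemize}
The implied constants may depend on $m$, $d$ and $\alpha$.
\end{corollary}
\begin{proof}
The upper bounds follow from $W/m\le f^*\le f\le W$, Theorem \ref{alg}, and the inequality $(W^2p_{\max})^{1/3}\le\varepsilon W+p_{\max}/\varepsilon^2$. Any better guarantee would distinguish the two cases of Theorem \ref{main} for $m'=m$ and small $\varepsilon$.
\qed
\end{proof}

For example, let $d=2$, and let $a$ be the least size of a set in an optimal family. Every member meets this set and has at least $a$ elements, so
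\[
 \kappa(m,2)\ge\max(1/a,\ a/m)\ge m^{-1/2}.
\]
Thus, if $m$ is part of the input, every constant ratio is NP-hard even when $|M(i)|\le2$. If $m=s^2+s+1$ for a prime power $s$, the first inequality gives $\kappa(m,2)\ge(s+1)/m$, and the lines of a projective plane attain this value. The threshold in (ii) is then exactly $s+1$.

\section{Conclusions}

Unless $P=NP$, no polynomial-time algorithm for MWPSAS with a fixed number of parts has a better constant ratio than an arbitrary partition, even for unit weights. For associated subsets of bounded size, intersecting families give the best ratio and the best additive guarantee in terms of $W$, up to an arbitrarily small loss and a constant multiple of $p_{\max}$. The same conclusions hold for scheduling with duplication, bipartite precedence constraints and infinite communication delay. The lower-order term in Theorem \ref{alg} is not claimed to be optimal; for $d=1$ and unit weights, the guarantee $f-f^*\le1$ of \cite{ZLB} is sharper. For $2\le d<m$, it remains to determine the best ratio when no additive term is allowed, and the best ratio for unit weights.

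\end{document}
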